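\documentclass[conference, a4paper]{IEEEtran}
\usepackage{amssymb, amsmath, mathrsfs, amsthm, enumerate, cite}

\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{defn}{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\A}{\mathbb{A}}
\newcommand{\B}{\mathbb{B}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\sH}{\mathscr{H}}
\newcommand{\sN}{\mathscr{N}}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\dist}{dist}

\begin{document}

\title{Identification of Linear Time-Varying Systems with Finite-Alphabet Weights Beyond the Density Limit}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

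\begin{abstract} \boldmath
A linear time-varying system with delay-Doppler shifts on a lattice and arbitrary complex weights can be stably identified only up to support density $1/2$. We ask what remains of this limit when the weights come from a known finite alphabet. We prove that a single Gaussian then identifies the system stably, with no restriction on the density, unless the lattice is contained in a rectangular lattice of rational density. On the exceptional lattices, only finitely many differences of systems annihilate the Gaussian, and all are periodic. If there is a nonzero one, the stability estimate holds with the sharp exponent $1/2$ in place of $1$. Finally, for alphabets of Gaussian integers and rectangular lattices matched to the probe, the stability constant at density $D$ is at least $e^{-CD\log D}$ for all $D\ge2$ outside a set of finite measure. For every unit-energy probe it decays at least exponentially in $D$.
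\end{abstract}

\section{Introduction}

How many propagation paths per unit area of the delay-Doppler plane can one probing signal resolve? Aubel and B\"olcskei~\cite{AB} studied this question for the linear time-varying (LTV) systems
\begin{equation}
 (\cH_a x)(t) \triangleq \sum_{\lambda\in\Xi} a_\lambda\, x(t-\tau_\lambda)e^{-2\pi i\nu_\lambda t},
 \label{eq:model}
\end{equation}
where $\lambda=(\tau_\lambda,\nu_\lambda)$ runs through a known lattice $\Xi\subseteq\R^2$ and the weights $a_\lambda\in\C$ are unknown. They found the critical density of $\supp(a)$ to be $1/2$. Below it a Gaussian probe gives stable identification, and above it no probe does. As made explicit in~\cite{VAB}, the density is to be measured uniformly over the class of systems considered.

In this model the locations are quantized, but the weights are not. We ask what the critical density becomes if the weights are quantized too. The simplest instance is $a_\lambda\in\{0,1\}$, where only the support is unknown. In the language of multicarrier modulation, we ask how densely the symbols of a finite constellation can be packed if the energy of an error signal is to remain proportional to the number of wrong symbols.

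\textit{Contributions:} The density condition is replaced by an arithmetic one. On rectangular lattices of integer density, the Gaussian still fails at support density $1/2$, even for weights in $\{0,1\}$. On every lattice of irrational density, however large, it stably identifies all systems with weights in a given finite alphabet. Among lattices of density greater than one, we determine exactly those on which this holds for every alphabet, and we describe what goes wrong on the others. For matched rectangular lattices and alphabets of Gaussian integers, we also find the order of the logarithm of the stability constant at most densities $D$, up to a factor $\log D$.

Two facts drive the proofs. First, the Gaussian decays so fast that a finitely valued sequence $c$ with $\cH_cg=0$ is determined by its values on a single disk. This forces periodicity. Second, delays and Doppler shifts do not commute, so that shifting $c$ along the lattice twists the equation $\cH_cg=0$ by a character. A nonzero periodic solution cannot survive a twist of infinite order.

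\textit{Relation to prior work:} The necessary conditions for identifiability in~\cite{KP,HB,AB,VAB} concern weights ranging over a vector space. In particular, \cite{VAB} removes the lattice constraint of~\cite{AB} and again finds the threshold $1/2$. Linnell's theorem~\cite{Linnell} gives uniqueness for finitely many paths on any lattice, but no bound that is uniform in their number. Signaling with finite constellations above the Nyquist rate goes back to Mazo~\cite{Mazo}. Its multicarrier version has been studied through minimum distances~\cite{RA} and interference power~\cite{Marquet}. A lower bound proportional to the number of wrong symbols is stronger than a positive minimum distance, and we know of no earlier such bound at arbitrary density.

The closest mathematical precedent is the theorem of Szeg\H{o} and Helson that a finitely valued sequence with a spectral gap is periodic. See~\cite{BSW} for an effective proof and~\cite{LR} for random fields on $\Z^d$. We borrow its scheme of approximate prediction followed by the pigeonhole principle. In that commutative setting nonzero periodic solutions always exist, whereas here they are the exception. The passage from prediction in every direction to finiteness is familiar from expansive subdynamics~\cite{BL}. We also use the dilation argument of Kari and Szabados~\cite[Lem.~7]{KS}, and a reproducing filter in the spirit of~\cite{JN}.

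\textit{Notation:} For $z=(\tau,\nu)$, we set $(\cU_zx)(t)\triangleq x(t-\tau)e^{-2\pi i\nu t}$ and identify $z$ with $\tau-i\nu\in\C$. The open disk with center $z$ and radius $r$ is $\Delta(z,r)$. We write $e_w(z)\triangleq e^{2\pi i\,w\cdot z}$, where $w\cdot z$ is the Euclidean inner product. $S_0(\R)$ is the Feichtinger algebra. The letter $C$ denotes positive constants that may change from line to line. They are absolute unless a dependence is indicated.

\section{Problem formulation}

Let $\Xi=A\Z^2$ be a lattice of density $D\triangleq1/|\det A|$. An \emph{alphabet} is a finite set $\A\subseteq\C$ that contains $0$ and at least one other element. For $a\in\ell^\infty(\Xi)$ and $x\in S_0(\R)$, the series~\eqref{eq:model} converges in the sense of tempered distributions. We set
\begin{equation*}
 \sH(\Xi,\A)\triangleq\{\cH_a\colon a\in\A^\Xi,\ \supp(a)\text{ finite}\}
\end{equation*}
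and $\norm{\cH_a}_\sH\triangleq\norm{a}_2$. These are the systems of~\cite{AB} whose weights lie in $\A$. Their supports may fill arbitrarily large portions of $\Xi$, so the density of the class in the sense of~\cite{VAB} is $D$.

\begin{defn}[Stable identifiability, \cite{AB}]
For $x\in S_0(\R)$, let $C_1(\Xi,\A,x)$ be the largest $C_1\ge0$ with
\begin{equation*}
 C_1\norm{\cH-\cK}_\sH\le\norm{\cH x-\cK x}_{L^2}
\end{equation*}
for all $\cH,\cK\in\sH(\Xi,\A)$. We call $\sH(\Xi,\A)$ identifiable by $x$ if $C_1(\Xi,\A,x)>0$.
\end{defn}

The upper bound that is also required in~\cite{AB} always holds, because $\norm{\cH_cx}_{L^2}\le C_\Xi\norm{x}_{S_0}\norm{c}_2$ \cite[Ch.~12]{Gro}. Our probing signal is $g(t)\triangleq\sqrt Be^{-\pi B^2t^2/2}$ with $B>0$. Ambiguities between systems with possibly infinite support are described by
\begin{equation*}
 \sN\triangleq\{c\in(\A-\A)^\Xi\colon \cH_cg=0\}.
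\end{equation*}

\section{Main results}

\begin{defn}[Resonant lattice]
The lattice $\Xi$ is resonant if $\tau_\xi\nu_\lambda\in\Q$ for all $\xi,\lambda\in\Xi$.
\end{defn}

Since finitely generated subgroups of $\Q$ are cyclic, $\Xi$ is resonant if and only if $\Xi\subseteq T\Z\times F\Z$ for some $T,F>0$ with $TF\in\Q$. In particular, no lattice of irrational density is resonant.

\begin{thm}[Arithmetic criterion for identifiability]\label{thm:main}
Let $\Xi$ be a lattice, $\A$ an alphabet, and $B>0$.
\begin{enumerate}[a)]
\item If $\Xi$ is not resonant, then $\sH(\Xi,\A)$ is identifiable by $g$, and $\sN=\{0\}$.
\item If $\Xi$ is resonant, then $\sN$ is finite, and its elements are periodic under a sublattice of finite index. The class $\sH(\Xi,\A)$ is identifiable by $g$ if and only if $\sN=\{0\}$. If $\sN\ne\{0\}$, there is still a $\gamma>0$ with
\begin{equation}
 \gamma\norm{\cH-\cK}_\sH^{1/2}\le\norm{\cH g-\cK g}_{L^2}
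 \label{eq:half}
\end{equation}
for all $\cH,\cK\in\sH(\Xi,\A)$, and the exponent $1/2$ cannot be increased.
\item If $\Xi$ is resonant and $D>1$, then $\sN\ne\{0\}$ for some alphabet. If $\Xi=T\Z\times F\Z$ and $D$ is an integer, then $\sN\ne\{0\}$ for every alphabet.
\end{enumerate}
\end{thm}

Thus, for $D>1$, the Gaussian identifies $\sH(\Xi,\A)$ for all alphabets precisely when $\Xi$ is not resonant. We next fix the alphabet and vary the density. We say that $T\Z\times F\Z$ is \emph{matched} to $g$ if $B^2=2F/T$.

\begin{thm}[Dependence on the density]\label{thm:quant}
Fix an alphabet $\A$.
\begin{enumerate}[a)]
\item The densities $D\ge1$ of the matched rectangular lattices for which $\sH(\Xi,\A)$ is not identifiable by $g$ form a set of rational numbers. It contains the positive integers and has no finite accumulation point.
\item Let $\A\subseteq\Z[i]$, and let $\Xi$ be a matched rectangular lattice whose density $D\ge2$ satisfies
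\begin{equation}
 \dist(Q/D,\Z)\ge e^{-D}Q^{-2},\qquad Q=1,2,\dots
 \label{eq:dioph}
\end{equation}
Then $C_1(\Xi,\A,g)\ge\exp(-C_\A D\log D)$. The $D\ge2$ violating~\eqref{eq:dioph} form a set of finite Lebesgue measure.
\item For every lattice with $D\ge2$ and every $x\in S_0(\R)$ with $\norm{x}_{L^2}=1$, we have $C_1(\Xi,\A,x)\le C_\A D\,|\A|^{-D/2}$.
\end{enumerate}
\end{thm}

Under the hypotheses of b), the Gaussian is therefore optimal among all probes up to a factor of order $\log D$ in the exponent. We do not know whether this factor is needed.

\section{Proofs}

\subsection{Preparatory material}

A unitary dilation of the time axis replaces $B$ by $\sqrt2$ and $(\tau,\nu)$ by $(\tau B/\sqrt2,\nu\sqrt2/B)$. It preserves $D$ and all products $\tau_\xi\nu_\lambda$, and it turns a matched lattice into $D^{-1/2}\Z^2$. We therefore assume $B=\sqrt2$. Let $\delta\in(0,1]$ be a lower bound on the distance between points of $\Xi$. A closed disk of radius $r$ contains at most $(1+2r/\delta)^2$ lattice points, and hence at most $9r^2/\delta^2$ if $r\ge\delta$.

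For $c\in\ell^\infty(\Xi)$, define
\begin{equation*}
 Y_c(z)\triangleq\ip{\cH_cg}{\cU_zg}=\sum_{\lambda\in\Xi}c_\lambda\ip{\cU_\lambda g}{\cU_zg}.
\end{equation*}
We use the following facts from~\cite[Ch.~3]{Gro}. First, $|\ip{\cU_\lambda g}{\cU_zg}|=e^{-\pi|\lambda-z|^2/2}$, which with the above count gives $|Y_c|\le8\delta^{-2}\norm c_\infty$. Second,
\begin{equation}
 \ip fh=\int_\C\ip f{\cU_zg}\ip{\cU_zg}h\,\mathrm dz,\qquad f,h\in L^2(\R).
 \label{eq:moyal}
\end{equation}
Third, by the Bargmann transform, the functions $|\ip{\cU_zg}h|$ with $h\in L^2(\R)$ are exactly the square-integrable functions of the form $|\varphi(z)|e^{-\pi|z|^2/2}$ with $\varphi$ entire.

For $\varepsilon>0$ and $\ell\ge1$, call $\lambda\in\Xi$ \emph{$(\varepsilon,\ell)$-quiet} for $c$ if $|Y_c|\le\varepsilon$ on $\Delta(\lambda,\ell)$. Let $c$ have finite support. The sub-mean value inequality gives $|Y_c(z)|^2\le C\int_{\Delta(z,1)}|Y_c|^2$. Hence $\int_{\Delta(\lambda,\ell+1)}|Y_c|^2\ge\varepsilon^2/C$ if $\lambda$ is not quiet. Summing and using~\eqref{eq:moyal}, we obtain
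\begin{equation}
 \#\{\lambda\text{ not $(\varepsilon,\ell)$-quiet}\}\le C\ell^2(\delta\varepsilon)^{-2}\norm{\cH_cg}_{L^2}^2.
 \label{eq:count}
\end{equation}

For $\xi\in\Xi$, let $(\cS_\xi c)_\lambda\triangleq c_{\lambda+\xi}$ and $\chi_\xi(\lambda)\triangleq e^{-2\pi i\tau_\xi\nu_\lambda}$. Since $\cU_{\xi+\lambda}=\chi_\xi(\lambda)\cU_\xi\cU_\lambda$, we have
\begin{equation}
 \cH_c=\cU_\xi\cH_{\chi_\xi\cS_\xi c},\qquad |Y_{\chi_\xi\cS_\xi c}(z)|=|Y_c(z+\xi)|.
 \label{eq:twist}
\end{equation}
If $\chi_\xi=e_w$ on $\Xi$, we can replace $e_w(\lambda)$ by $e_w(z)$ in the series for $Y_{\chi_\xi\cS_\xi c}(z)$. As $|e_w(\lambda)-e_w(z)|\le2\pi|w||\lambda-z|$, this yields
\begin{equation}
 |Y_{\cS_\xi c}(z)|\le|Y_c(z+\xi)|+C\delta^{-2}|w|\norm c_\infty.
 \label{eq:untwist}
\end{equation}

The first lemma predicts a weight from the weights in an adjacent disk.

\begin{lem}[Prediction]\label{lem:pred}
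For every $L\ge4$, there is a radius $R=R(L)$, depending only on $L$ and $\delta$, with $1\le R\le C\delta^{-1}\sqrt{\log L}$ and the following property. If $c\in\ell^\infty(\Xi)$ and $\lambda_0\in\Xi$ lies on the boundary of an open disk $\Delta$ of radius $R$, then
\begin{equation*}
 |c_{\lambda_0}|\le\frac{\norm c_\infty}L+e^{7R^2}\Big(\sup_{\Xi\cap\Delta}|c|+\sup_{\Delta(\lambda_0,8R)}|Y_c|\Big).
\end{equation*}
\end{lem}

\begin{proof}
Set $m\triangleq\lceil\log_2(2L)\rceil$, $s\triangleq\delta\sqrt m$, $\sigma\triangleq60/s$, and $R\triangleq(m+4)\sigma/\pi$, so that $R\ge19\sqrt m/\delta$. By~\eqref{eq:twist}, we may assume $\lambda_0=0$. Then $\Delta=\Delta(-Ru,R)$ with $|u|=1$. List the nonzero lattice points $\lambda_1,\lambda_2,\dots$ by increasing modulus, so that $|\lambda_j|\ge\delta\sqrt j/3$. Define
\begin{equation*}
 \varphi(z)\triangleq\Big(\frac{1-e^{-\sigma\bar uz}}{\sigma\bar uz}\Big)^{m+4}\prod_{j=1}^m\Big(1-\frac z{\lambda_j}\Big)
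\end{equation*}
and $W(z)\triangleq|\varphi(z)|e^{-\pi|z|^2/2}$. Then $W(0)=1$ and $W(\lambda_j)=0$ for $j\le m$. The first factor of $\varphi$ has modulus at most
\begin{equation}
 \max\{1,e^{-\pi R\,\mathrm{Re}(\bar uz)}\}\,\min\{1,s/(30|z|)\}^{m+4}.
 \label{eq:factor}
\end{equation}
For $z\notin\Delta$, we have $-2R\,\mathrm{Re}(\bar uz)\le|z|^2$, so the maximum in~\eqref{eq:factor} is at most $e^{\pi|z|^2/2}$. At $z=\lambda_j$ with $j>m$, the product in $\varphi$ is bounded by $(6|z|/\delta)^m/\sqrt{m!}\le(10|z|/s)^m$. Hence
\begin{equation}
 \sum_{j\ge1,\ \lambda_j\notin\Delta}W(\lambda_j)\le3^{-m}\sum_{j>m}\frac{m^2}{10^4j^2}\le2^{-m}\le\frac1{2L}.
 \label{eq:outside}
\end{equation}
For arbitrary $z$, the product is bounded by $e^{6\sqrt m|z|/\delta}\le e^{\pi R|z|}$, so $W(z)\le e^{2\pi R|z|-\pi|z|^2/2}$. Thus $W\le e^{2\pi R^2}$ everywhere, and $W(z)\le e^{-\pi|z|^2/4}$ for $|z|\ge8R$.

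Choose $h\in L^2(\R)$ with $|\ip{\cU_zg}h|=W(z)$. By~\eqref{eq:moyal} and Fubini's theorem,
\begin{equation*}
 \sum_{\lambda\in\Xi}c_\lambda\ip{\cU_\lambda g}h=\int_\C Y_c(z)\ip{\cU_zg}h\,\mathrm dz.
\end{equation*}
The term $\lambda=0$ has modulus $|c_0|$, and the other terms outside $\Delta$ are controlled by~\eqref{eq:outside}. The integral over $|z|\ge8R$ is at most $32\delta^{-2}e^{-16\pi R^2}\norm c_\infty\le\norm c_\infty/(2L)$. Finally, $\#(\Xi\cap\Delta)$ and the area of $\Delta(0,8R)$ are both at most $R^4$, and $R^4e^{2\pi R^2}\le e^{7R^2}$.
\end{proof}

For discrete weights the prediction is exact and can be iterated without loss.

\begin{lem}[Propagation of zeros]\label{lem:prop}
Let $R=R(L)$ and $0<r\le\infty$. Suppose that $\norm c_\infty\le L/2$ and that all nonzero entries of $c$ have modulus at least $1$. If $c$ vanishes on $\Delta(z_0,R)$ and $|Y_c|\le e^{-7R^2}/4$ on $\Delta(z_0,r+8R)$, then $c$ vanishes on $\Delta(z_0,r)$.
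\end{lem}

\begin{proof}
Otherwise, let $\lambda_0$ be a point of $\supp(c)$ closest to $z_0$. Then $R\le|\lambda_0-z_0|<r$, so $c$ vanishes on an open disk of radius $R$ with $\lambda_0$ on its boundary. Lemma~\ref{lem:pred} gives $1\le|c_{\lambda_0}|\le3/4$.
\end{proof}

\subsection{A local uniqueness result}

Rescaling $\A$ does not change $C_1$. We may thus assume that distinct elements of $\B\triangleq\A-\A$ are at distance at least $1$. No rescaling is needed if $\A\subseteq\Z[i]$, which we call the \emph{integer case}. Let $M\triangleq\max_{b\in\B}|b|$.

\begin{prop}\label{prop:local}
There is an $\eta\in(0,1)$, depending only on $\delta$ and $\A$, with the following property. Suppose that $\xi\in\Xi$ satisfies $\chi_\xi=e_w$ on $\Xi$ with $0<|w|\le\eta$, and set
\begin{equation*}
 \ell\triangleq(1+|\xi|)\,\eta^{-3}|w|^{-2}.
\end{equation*}
If $\lambda_0$ is $(\eta,\ell)$-quiet for $c\in\B^\Xi$, then $c_{\lambda_0}=0$. In the integer case, $\log(1/\eta)\le C_\A\delta^{-2}\log(2/\delta)$.
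\end{prop}

\begin{proof}
We first fix the parameters, writing $R_i\triangleq R(L_i)$. For a general alphabet, let $L_1\triangleq4M$ and $J\triangleq K\triangleq|\B|^{\lceil9R_1^2/\delta^2\rceil}$. In the integer case, let instead $J\triangleq\lceil C_\A\delta^{-5}\rceil$ and $L_1\triangleq2(J+1)M$, with $C_\A$ so large that
\begin{equation}
 2^{J+1}>(L_1+1)^{18R_1^2/\delta^2}.
 \label{eq:box}
\end{equation}
This is possible because the right-hand side is at most $\exp(C\delta^{-4}\log^2L_1)$. In this case, let $\mathscr P$ consist of the first $J+1$ primes exceeding $(J+1)M$, and let $K\triangleq\max\mathscr P$. Then $J\le K\le C(JM)^2$.

In both cases, let $L_2\triangleq12K^2M$ and
\begin{equation*}
 \eta\triangleq(C_0KMR_1R_2/\delta)^{-C_0}e^{-7(R_1^2+R_2^2)},
\end{equation*}
where $C_0$ is a sufficiently large absolute constant. The bound on $\log(1/\eta)$ in the integer case follows from that on $R(L)$. Let $\rho\triangleq|w|\delta^2/R_2\le\eta$, and let $N$ be the least multiple of $K$ with $N\ge64MK^4/(\rho^2\eta)$. Then $K^2\le N\le\eta^{-2}|w|^{-2}$, and so
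\begin{equation}
 \ell>5N|\xi|+8R_1+8R_2.
 \label{eq:room}
\end{equation}
For $\lambda\in\Xi\cap\Delta(\lambda_0,2R_2)$, consider the sequence $v^\lambda_j\triangleq c_{\lambda+j\xi}$, $j\in\Z$. Laurent polynomials in $X$ act on sequences by $(Xv)_j=v_{j+1}$. Assume that $c_{\lambda_0}\neq0$.

\emph{Step 1: A recurrence.} We find a polynomial $G\ne0$ of degree at most $K$, whose roots are roots of unity of order at most $K$, such that for all the $\lambda$ under consideration
\begin{equation}
 (G(X)v^\lambda)_j=0,\qquad|j|\le2N.
 \label{eq:rec}
\end{equation}

For a general alphabet, two of the sequences $\cS_{j\xi}c$, $0\le j\le J$, agree on $\Delta(\lambda_0,R_1)$. In the integer case, two of the sums $\sum_{j=0}^J\epsilon_j\cS_{j\xi}c$ with $\epsilon_j\in\{0,1\}$ agree there, by~\eqref{eq:box}. Taking the difference, we get a polynomial $P\ne0$ of degree at most $J$ with coefficients in $\{0,\pm1\}$ such that $c'\triangleq P(\cS_\xi)c$ vanishes on $\Delta(\lambda_0,R_1)$. In both cases, the nonzero entries of $c'$ have modulus between $1$ and $L_1/2$. Since $\chi_{j\xi}=e_{jw}$, \eqref{eq:untwist} gives
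\begin{equation*}
 |Y_{c'}|\le(J+1)(1+C\delta^{-2}JM)\eta\le e^{-7R_1^2}/4
\end{equation*}
on $\Delta(\lambda_0,\ell-J|\xi|)$. By Lemma~\ref{lem:prop} and~\eqref{eq:room}, $(P(X)v^\lambda)_j=0$ for $|j|\le4N$. After dividing $P$ by a power of $X$, we have $P(0)\ne0$, and the recurrence holds for $|j|\le3N$. For a general alphabet, now $P=\pm(X^k-1)$ with $1\le k\le J$, and we take $G=P$.

In the integer case, let $p\in\mathscr P$ and $|j|\le2N$. We have $(P(X)^pv^\lambda)_j=0$, since $pJ\le N$. As $P(X^p)\equiv P(X)^p$ modulo $p$, the number $(P(X^p)v^\lambda)_j$ lies in $p\Z[i]$. Its modulus is at most $(J+1)M<p$, so it is zero. Let $\tilde v$ be the solution of $P(X)\tilde v=0$ on $\Z$ that equals $v^\lambda$ on $[-3N,3N]$. Then $P(X^p)\tilde v$ solves the same recurrence and has more than $J$ consecutive zeros, so it vanishes identically. By B\'ezout's identity, the greatest common divisor $G$ of $P(X)$ and all $P(X^p)$, $p\in\mathscr P$, annihilates $\tilde v$. This gives~\eqref{eq:rec}. If $G(r)=0$, then $r\ne0$, and the $J+1$ numbers $r^p$ are roots of $P$. Two of them coincide, so $r$ is a root of unity of order at most $K$.

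\emph{Step 2: Fourier coefficients.} For $|\omega|=1$, set
\begin{equation*}
 \hat v^\lambda(\omega)\triangleq\frac1{2N+1}\sum_{|j|\le N}\omega^{-j}v^\lambda_j.
\end{equation*}
We claim that
\begin{enumerate}[(i)]
\item $|\hat v^{\lambda_0}(\zeta)|\ge1/(3K^2)$ for some $\zeta$ with $|\zeta|=1$;
\item $|\hat v^\lambda(\omega)|\le\eta$ if $|\omega-r|\ge\rho$ for all roots $r$ of $G$.
\end{enumerate}
For an integer $1\le n\le N/K$, define on the unit circle
\begin{equation*}
 f_r(\omega)\triangleq\Big|\frac1n\sum_{j=0}^{n-1}(\omega/r)^j\Big|^2,\qquad\Phi\triangleq\prod_r(1-f_r),
\end{equation*}
where $r$ runs through the roots of $G$ with multiplicity. Then $\Phi$ is a Laurent polynomial with exponents in $[-Kn,Kn]$, and it is divisible by $G$. By~\eqref{eq:rec},
\begin{equation}
 (\Phi(X)v^\lambda)_j=0,\qquad|j|\le N.
 \label{eq:filter}
\end{equation}
Moreover, $0\le\Phi\le1$ and $1-\Phi\le\sum_rf_r$. Each $f_r$ has mean $1/n$ and satisfies $f_r(\omega)\le4/(n|\omega-r|)^2$.

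For (i), take $n=N/K$. With $\mathrm d\omega$ the normalized arc length, \eqref{eq:filter} at $j=0$ gives
\begin{align*}
 1\le|c_{\lambda_0}|&=(2N+1)\Big|\int(1-\Phi(\omega))\,\hat v^{\lambda_0}(\omega)\,\mathrm d\omega\Big|\\
 &\le3K^2\max|\hat v^{\lambda_0}|.
\end{align*}
For (ii), take $n=\lceil3K/\rho\rceil\le4K/\rho$, so that $\Phi(\omega)\ge1/2$. Multiply~\eqref{eq:filter} by $\omega^{-j}$ and sum over $|j|\le N$. Shifting the range of summation by $k$ costs at most $2|k|M$, and the coefficients of $\Phi$ have modulus at most $1$. Hence
\begin{equation*}
 (2N+1)\Phi(\omega)|\hat v^\lambda(\omega)|\le\sum_{|k|\le Kn}2|k|M\le4M(Kn)^2,
\end{equation*}
and so $|\hat v^\lambda(\omega)|\le64MK^4/(\rho^2N)\le\eta$.

\emph{Step 3: The twist.} Consider the average
\begin{equation*}
 d\triangleq\frac1{2N+1}\sum_{|j|\le N}\big(\zeta\chi_\xi(\lambda_0)\big)^{-j}\chi_{j\xi}\,\cS_{j\xi}c.
\end{equation*}
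We have $\norm d_\infty\le M$. By~\eqref{eq:twist} and~\eqref{eq:room}, $|Y_d|\le\eta$ on $\Delta(\lambda_0,8R_2)$. Furthermore,
\begin{equation*}
 d_\lambda=\hat v^\lambda(\omega_\lambda),\qquad\omega_\lambda\triangleq\zeta\, e_w(\lambda_0-\lambda).
\end{equation*}
In particular, $|d_{\lambda_0}|\ge1/(3K^2)$. By (i) and (ii), $|\zeta-r_0|<\rho$ for some root $r_0$ of $G$.

Let $\Delta\triangleq\Delta(\lambda_0+R_2w/|w|,R_2)$ and $\lambda\in\Xi\cap\Delta$. Then $\delta^2\le|\lambda-\lambda_0|^2<2R_2\,w\cdot(\lambda-\lambda_0)/|w|$, so that
\begin{equation*}
 \rho/2<w\cdot(\lambda-\lambda_0)\le2R_2\eta\le1/2.
\end{equation*}
Consequently, $2\rho\le|\omega_\lambda-\zeta|\le4\pi R_2\eta$, and thus $|\omega_\lambda-r_0|\ge\rho$. Every other root $r$ has $|r-r_0|\ge4/K^2$, whence $|\omega_\lambda-r|\ge4/K^2-\rho-4\pi R_2\eta\ge\rho$. By (ii), $|d|\le\eta$ on $\Xi\cap\Delta$. Lemma~\ref{lem:pred} with $L=L_2$ now yields
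\begin{equation*}
 \frac1{3K^2}\le|d_{\lambda_0}|\le\frac1{12K^2}+2\eta e^{7R_2^2},
\end{equation*}
which contradicts the choice of $\eta$.
\end{proof}

Suppose that a pair $(\xi,w)$ as in Proposition~\ref{prop:local} exists. Then no point in the support of a sequence $c\in\B^\Xi$ is quiet, so $\sN=\{0\}$. Since $\norm c_2^2\le M^2\#\supp(c)$, we also get from~\eqref{eq:count} that
\begin{equation}
 C_1(\Xi,\A,g)\ge\frac{\delta\eta}{CM\ell}=\frac{\delta\eta^4|w|^2}{CM(1+|\xi|)}.
 \label{eq:C1}
\end{equation}

\subsection{Proof of Theorem~\ref{thm:main}, Statement a)}

As $\Xi$ is not resonant, some $\chi_{\xi_0}$ has infinite order in the character group of $\Xi$. This group is the compact torus $\{e_w|_\Xi\colon w\in\R^2\}$. The powers $\chi_{k\xi_0}$, $k\ge1$, therefore come arbitrarily close to the trivial character without being equal to it. Hence some $\xi=k\xi_0$ has $\chi_\xi=e_w$ on $\Xi$ with $0<|w|\le\eta$, and~\eqref{eq:C1} applies.

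\subsection{Proof of Theorem~\ref{thm:main}, Statement b)}

By resonance, $\Gamma\triangleq\{\xi\in\Xi\colon\chi_\xi=1\text{ on }\Xi\}$ has finite index in $\Xi$. Let $R\triangleq R(4M)$. Lemma~\ref{lem:prop} shows that two elements of $\sN$ that agree on a disk of radius $R$ are equal. Hence $\sN$ is finite. By~\eqref{eq:twist}, the shifts $\cS_\xi$, $\xi\in\Gamma$, permute $\sN$, so a subgroup of finite index fixes all its elements.

Let $b_1,b_2$ be a basis of $\Xi$ and $R'\triangleq R+|b_1|+|b_2|$. We claim that there are $\varepsilon$ and $\ell$ such that, whenever $\lambda$ is $(\varepsilon,\ell)$-quiet for $c\in\B^\Xi$, the sequence $c$ agrees on $\Delta(\lambda,R')$ with some $n^\lambda\in\sN$. Otherwise there are counterexamples $(c^k,\lambda^k)$ for $(\varepsilon,\ell)=(1/k,k)$. After shifting by elements of $\Gamma$ and passing to a subsequence, $\lambda^k=\lambda$ is constant and $c^k$ converges pointwise. By dominated convergence, the limit belongs to $\sN$. It agrees with $c^k$ on $\Delta(\lambda,R')$ for large $k$, a contradiction.

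Now let $c\in\B^\Xi$ have finite support, and let $E$ be the number of points that are not $(\varepsilon,\ell)$-quiet. If $\sN=\{0\}$, then $\#\supp(c)\le E$, and~\eqref{eq:count} gives identifiability.

In general, if $\lambda$ and $\lambda+b_i$ are both quiet, then $n^\lambda$ and $n^{\lambda+b_i}$ agree on $\Delta(\lambda,R)$ and are thus equal. Suppose that all points of the line $\lambda+\Z b_i$ are quiet. Then they share one element of $\sN$, which is zero because $c$ vanishes far out on the line. Hence $c_\lambda=0$. It follows that $\supp(c)$ meets at most $E$ lines in each of the two directions, so $\#\supp(c)\le E^2$. Thus $\norm c_2\le ME$, and~\eqref{eq:count} proves~\eqref{eq:half}.

Finally, let $0\ne c\in\sN$, and let $c^r$ be its restriction to $\Delta(0,r)$. This is the difference of two finitely supported sequences in $\A^\Xi$. By periodicity, $\norm{c^r}_2$ grows linearly in $r$. Using $Y_{c^r}=-Y_{c-c^r}$ inside the disk, we find
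\begin{equation*}
 |Y_{c^r}(z)|\le CM\delta^{-2}e^{-\pi(|z|-r)^2/4},\qquad z\in\C.
\end{equation*}
Hence $\norm{\cH_{c^r}g}_{L^2}=O(r^{1/2})$. This excludes every exponent larger than $1/2$ in~\eqref{eq:half}, and in particular identifiability.

\subsection{Proof of Theorem~\ref{thm:main}, Statement c)}

Let $\Xi\subseteq T\Z\times F\Z$ with $TF\in\Q$. Choose an integer $k\ge1$ such that $kTF\in\Z$ and $\Gamma_0\triangleq kT\Z\times kF\Z\subseteq\Xi$. The $\Gamma_0$-periodic sequences $c$ on $\Xi$ form a space of dimension $Dk^2TF$. By~\eqref{eq:twist}, their responses $y=\cH_cg$ satisfy $\cU_\xi y=y$ for $\xi\in\Gamma_0$. Thus $y$ is $kT$-periodic and $(e^{-2\pi ikFt}-1)y=0$. It is therefore a $kT$-periodic train of Dirac masses on $(kF)^{-1}\Z$, and these trains form a space of dimension $k^2TF$. If $D>1$, some periodic $c\ne0$ has $\cH_cg=0$. Its values, together with $0$, form the required alphabet.

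If $\Xi=T\Z\times F\Z$ and $D$ is an integer, then $\Xi$ contains the points $(kT,l/T)$, $k,l\in\Z$. Placing the weights $(-1)^{k+l}$ on them gives, by Poisson summation, the response
\begin{equation*}
 T\sum_{n\in\Z}\Big(\sum_{k\in\Z}(-1)^kg\big((n+\tfrac12-k)T\big)\Big)\delta_{(n+1/2)T},
\end{equation*}
where $\delta_t$ is the Dirac mass at $t$. Since $g$ is even, the terms $k$ and $2n+1-k$ cancel. This is the classical zero of the Zak transform. Multiplying by a nonzero element of $\A$ gives a nonzero element of $\sN$. It is the difference of two sequences whose supports have density $1/2$.

\subsection{Proof of Theorem~\ref{thm:quant}, Statements a) and b)}

Here $\Xi=D^{-1/2}\Z^2$. For $\xi=(QD^{-1/2},0)$ with $Q\in\Z$, we have $\chi_\xi=e_w$ on $\Xi$ for a vector $w$ with
\begin{equation}
 |w|=\sqrt D\,\dist(Q/D,\Z).
 \label{eq:w}
\end{equation}

By Theorem~\ref{thm:main}, the densities in a) are rational and include the positive integers. For $1\le D\le D_0$, we can use $\delta=D_0^{-1/2}$, and hence a single $\eta$. If $1/D$ has reduced denominator $k\ge2$, then $\dist(Q/D,\Z)=1/k$ for some $Q$. By~\eqref{eq:w} and~\eqref{eq:C1}, identifiability holds as soon as $k\ge\sqrt{D_0}/\eta$. This leaves finitely many $D\in[1,D_0]$.

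For b), take $\delta=D^{-1/2}$, so that $\log(1/\eta)\le C_\A D\log D$. By Dirichlet's approximation theorem, there is an integer $1\le Q\le1/(\eta\delta)$ with $\dist(Q/D,\Z)\le\eta\delta$. Then $|\xi|\le1/\eta$, and~\eqref{eq:dioph} and~\eqref{eq:w} give $e^{-D}\eta^2\delta\le|w|\le\eta$. The lower bound now follows from~\eqref{eq:C1}. If $D\in[n,n+1]$ violates~\eqref{eq:dioph}, then $1/D$ lies within $e^{-n}Q^{-3}$ of a fraction with denominator $Q$, for some $Q$. These $D$ form a set of measure at most $Cn^2e^{-n}$, which is summable in $n$.

\subsection{Proof of Theorem~\ref{thm:quant}, Statement c)}

We use a sphere-packing argument. Write $q\triangleq|\A|$ and $C_1\triangleq C_1(\Xi,\A,x)$. A single path shows that $C_1\le1$, and we may assume $C_1>0$. Let $r\to\infty$ and $V\triangleq\pi r^2$. The disk $\Delta(0,r)$ contains $n=(D+o(1))V$ lattice points. Let $\mathcal P$ be the orthogonal projection onto the span of the first $N\triangleq\lceil\pi(r+\sqrt r)^2\rceil$ Hermite functions. Then
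\begin{equation*}
 \varepsilon_r\triangleq\sup_{|z|\le r}\norm{\cU_zx-\mathcal P\cU_zx}_{L^2}\longrightarrow0.
\end{equation*}
Indeed, for $x=\cU_ug$, the squared moduli of the Hermite coefficients of $\cU_zx$ form a Poisson distribution with mean $\pi|z+u|^2$, and Chebyshev's inequality applies. The general case follows because the $\cU_ug$ span a dense subspace of $L^2(\R)$.

Draw the $n$ weights in $\Delta(0,r)$ independently and uniformly from $\A$, and set $y\triangleq\cH_ax-\mathbb E[\cH_ax]$. Then $\mathbb E\norm y^2_{L^2}\le M^2n$ and $\mathbb E\norm{y-\mathcal Py}^2_{L^2}\le M^2n\varepsilon_r^2$. By Markov's inequality, at least $q^n/2$ choices of $a$ satisfy
\begin{equation*}
 \norm y_{L^2}\le2M\sqrt n,\qquad\norm{y-\mathcal Py}_{L^2}\le2M\sqrt n\,\varepsilon_r.
\end{equation*}
A Hamming ball of radius $k\triangleq\lfloor V\rfloor$ has at most $(enq/k)^k$ elements. We can therefore select at least $\frac12q^n(enq/k)^{-k}$ of these choices so that any two differ in more than $V$ positions. Their responses are at mutual distance at least $C_1\sqrt V$. For large $r$, the vectors $\mathcal Py$ are thus at mutual distance at least $C_1\sqrt V/2$, and they lie in a ball of radius $2M\sqrt n$ in $\C^N$. Comparing volumes gives
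\begin{equation*}
 \tfrac12q^n(enq/k)^{-k}\le\big(1+8M\sqrt{n/V}/C_1\big)^{2N}.
\end{equation*}
Taking $V$th roots and letting $r\to\infty$, we obtain $q^D/(eDq)\le(9M\sqrt D/C_1)^2$. Hence $C_1\le9M\sqrt{eq}\,Dq^{-D/2}$.

\section{An identification algorithm}

Proposition~\ref{prop:local} shows that each weight can be read off a bounded part of the time-frequency plane, even when there are infinitely many paths. Let $\Xi$ be non-resonant, keep the normalizations of Section~IV, and let $\eta$ and $\ell$ be as in the proposition. Suppose that we observe $y=\cH_ag+e$, where $a\in\A^\Xi$ is arbitrary and
\begin{equation}
 \sup_{z\in\C}|\ip e{\cU_zg}|\le\eta/4.
 \label{eq:noise}
\end{equation}
The noise $e$ may have infinite energy. It may also absorb uniformly small deviations of the true weights from the alphabet, since $|Y_c|\le8\delta^{-2}\norm c_\infty$.

Choose $\ell'>\ell$ so large that, for all $a$ and $\lambda_0$, the paths outside $\Delta(\lambda_0,\ell')$ contribute at most $\eta/4$ to $Y_a$ on $\Delta(\lambda_0,\ell)$. To find $a_{\lambda_0}$, search the finitely many $a'\in\A^\Xi$ supported in $\Delta(\lambda_0,\ell')$ for one with
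\begin{equation*}
 \forall z\in\Delta(\lambda_0,\ell),\quad|\ip y{\cU_zg}-Y_{a'}(z)|\le\eta/2,
\end{equation*}
and output $a'_{\lambda_0}$. The truncation of $a$ passes this test, so the search succeeds. For every $a'$ that passes, \eqref{eq:noise} gives $|Y_{a-a'}|\le3\eta/4$ on $\Delta(\lambda_0,\ell)$, and hence $a'_{\lambda_0}=a_{\lambda_0}$.

All weights are thus recovered exactly, and the size of each search does not depend on the number of paths. If~\eqref{eq:noise} fails in some region, only weights within distance $\ell$ of that region can be affected. The search is, however, far too large for practical use, and we leave open whether an efficient method exists.

\begin{thebibliography}{99}

\bibitem{AB} C.~Aubel and H.~B\"olcskei, ``Density criteria for the identification of linear time-varying systems,'' in \emph{Proc. IEEE Int. Symp. Inf. Theory}, 2015, arXiv:1504.05036.

\bibitem{VAB} V.~Vla\v{c}i\'c, C.~Aubel, and H.~B\"olcskei, ``Beurling-type density criteria for system identification,'' arXiv:2101.09341, 2021.

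\bibitem{KP} W.~Kozek and G.~E. Pfander, ``Identification of operators with bandlimited symbols,'' \emph{SIAM J. Math. Anal.}, vol.~37, 2005.

\bibitem{HB} R.~Heckel and H.~B\"olcskei, ``Identification of sparse linear operators,'' \emph{IEEE Trans. Inf. Theory}, vol.~59, 2013.

\bibitem{Linnell} P.~A. Linnell, ``Von Neumann algebras and linear independence of translates,'' \emph{Proc. Amer. Math. Soc.}, vol.~127, 1999.

\bibitem{Mazo} J.~E. Mazo, ``Faster-than-Nyquist signaling,'' \emph{Bell Syst. Tech. J.}, vol.~54, 1975.

\bibitem{RA} F.~Rusek and J.~B. Anderson, ``The two dimensional Mazo limit,'' in \emph{Proc. IEEE Int. Symp. Inf. Theory}, 2005.

\bibitem{Marquet} A.~Marquet, D.~Roque, C.~Siclet, and P.~Siohan, ``FTN multicarrier transmission based on tight Gabor frames,'' \emph{EURASIP J. Wireless Commun. Netw.}, art.~97, 2017.

\bibitem{BSW} A.~Borichev, M.~Sodin, and B.~Weiss, ``Spectra of stationary processes on $\Z$,'' arXiv:1701.03407, 2017.

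\bibitem{LR} R.~Lachi\`eze-Rey, ``Maximal rigidity of random measure and uniqueness pairs: Stealthy processes, quasicrystals and periodicity,'' arXiv:2512.10686, 2025.

\bibitem{BL} M.~Boyle and D.~Lind, ``Expansive subdynamics,'' \emph{Trans. Amer. Math. Soc.}, vol.~349, 1997.

\bibitem{KS} J.~Kari and M.~Szabados, ``An algebraic geometric approach to Nivat's conjecture,'' arXiv:1605.05929, 2016.

\bibitem{JN} A.~Juditsky and A.~Nemirovski, ``Nonparametric denoising of signals with unknown local structure, I: Oracle inequalities,'' \emph{Appl. Comput. Harmon. Anal.}, vol.~27, 2009.

\bibitem{Gro} K.~Gr\"ochenig, \emph{Foundations of Time-Frequency Analysis}. Birkh\"auser, 2001.

\end{thebibliography}

\end{document}
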